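\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfy}{\mathbf y}
\newcommand{\bfu}{\mathbf u}
\newcommand{\rd}{\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}

\title{Correcting Diffusion Samplers at the Optimal Exponential Rate}
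\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler with a learned score can be corrected by reweighting or Metropolis-adjusting its trajectories. When the score error accumulated along a trajectory is $\calE$, corrections based on independent trajectories can require about $e^{\calE}$ target evaluations. We show that $e^{\calE/4+o(\calE)}$ evaluations suffice, up to polynomial factors, and that no algorithm achieves a smaller exponent. The target may be arbitrarily multimodal, provided its intermediate scores are Lipschitz, and no intermediate density estimates are needed. More generally, if the error exceeds $\calE$ with probability at most $e^{-\theta\calE}$, where $0<\theta\le1/4$, the optimal cost is $\exp\{((1-\sqrt\theta)^2+o(1))\calE\}$. The upper bound is attained by a branching extension of the Metropolis-adjusted diffusion path sampler, which is reversible for every learned score. Its main ingredient is a recursive search that estimates the weight of a partial trajectory from the weights of complete ones. The cost of this search is governed by the overlaps between the exact and learned dynamics on short blocks, rather than by their Kullback--Leibler divergence.
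\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:introduction}

Sampling from a multimodal density $p$, known up to a constant, usually relies on a path of distributions that connects $p$ to a simpler reference. Tempering can fail at this task because it changes the weights of the modes \citep{woodard2009}. The marginals of a noising diffusion keep those weights fixed, which has motivated samplers that learn the scores of these marginals and simulate the diffusion backward \citep{zhang2022,vargas2023}.

A learned score is never exact, so these samplers are biased. \citet{chen2026} remove the bias with the Metropolis-adjusted diffusion path (MAD-Path) sampler, and \citet{hill2026} gives a closely related construction. As in tempered transitions \citep{neal1996}, the current state is noised, then denoised, and the whole excursion is accepted or rejected. The target is invariant for every score, and the score error appears in the running time instead: the acceptance bound of \citet{chen2026} decays exponentially in the integrated squared score error. Importance sampling has the same difficulty, since it typically needs a number of trajectories exponential in the path-space Kullback--Leibler (KL) divergence \citep{chatterjee2018}. Squared errors add up over coordinates, so this exponent limits the dimension in which a model of given quality can be corrected.

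This raises a question about the problem itself. Given a learned score with a certain error, and access to the unnormalized target, how much work is needed to sample from the target? There is reason to expect that importance sampling is already optimal. Resampling partial trajectories would require the intermediate densities, which are unknown. Estimating them by nested simulation multiplies the costs of successive time blocks and returns the original exponent.

We show that the exponent can nevertheless be divided by four. Let $\calA$ be half the integrated squared score error along the noising process, so that $\E[\calA]$ is a discretization of the path-space KL divergence. Suppose that $\bbP(\calA>\calE)\le e^{-\theta\calE}$. Up to polynomial factors in the dimension and the smoothness of the target, the optimal number of target evaluations is
\begin{align}\label{equ:rate}
\exp\big\{(\gamma(\theta)+o(1))\,\calE\big\},
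\qquad
\gamma(\theta):=
\begin{cases}
(1-\sqrt\theta)^2, & 0\le\theta\le 1/4,\\
1/4, & 1/4\le\theta\le\infty,
\end{cases}
\end{align}
for each fixed $\theta>0$. Thus any exponential tail bound on the error lowers the exponent below one, and a well-concentrated error reduces the cost to its fourth root.

The closest earlier result is due to \citet{vence2026}, who shows that sampling a $\mu$-Lipschitz exponential tilt of a standard Gaussian takes $\Theta(\mu e^{\mu^2/8})$ evaluations. This gives the exponent $1/4$ when the learned model is a single Gaussian and its score error is uniformly bounded. That upper bound uses a Poincar\'e inequality for the mixture of the Gaussian and its tilt, which has no analogue when the learned model is itself multimodal. Our algorithm uses only the ability to restart the learned diffusion from a state it has already visited.

The contributions and the organization of the paper are as follows.
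\begin{itemize}
\item Section~\ref{sec:paths} expresses the correction problem through a martingale of weights that can be evaluated only on complete trajectories.
\item Section~\ref{sec:algorithm} introduces a recursive search for the weight of a partial trajectory. Its cost is essentially a product of inverse overlaps (Theorem~\ref{thm:search}). We use the search to build MAD-Tree, an extension of MAD-Path that is reversible for every learned score.
\item Section~\ref{sec:analysis} proves the upper bound in~\eqref{equ:rate}, including time discretization (Theorem~\ref{thm:upper}), and the matching lower bound for all algorithms (Theorem~\ref{thm:lower}). Section~\ref{sec:discussion} discusses limitations and open questions.
\end{itemize}

\section{Diffusion paths as weighted proposals}\label{sec:paths}

Let $p$ be a positive density on $\R^d$, and suppose that we can evaluate $\tilde p=c_p\,p$ for an unknown constant $c_p>0$. We write $\varphi(\cdot\,;m,\Sigma)$ for a Gaussian density and $\Phi$ for the standard normal distribution function. The letter $C$ denotes universal constants.

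\subsection{Partial trajectories and their weights}

Consider the Ornstein--Uhlenbeck (OU) process
\[
\rd X_t=-\tfrac12X_t\,\rd t+\rd B_t,\qquad X_0\sim p,\quad t\in[0,T],
\]
with marginals $p_t$ and scores $s_t=\nabla\log p_t$. The ideal kernel $P$ of \citet{chen2026} draws $X_T$ given the current state $X_0$, and then draws the next state from the conditional law of $X_0$ given $X_T$.

Fix $N$, and set $h=T/N$, $t_k=kh$ and $\eta=e^h-1$. We use the exact forward step and a denoising step of the type in \citet{ho2020}:
\begin{align}
\vec p(\bfx_{k}\mid\bfx_{k-1})&=\varphi\big(\bfx_k;\,e^{-h/2}\bfx_{k-1},\,(1-e^{-h})I_d\big),\notag\\
q_k(\bfy_{k-1}\mid\bfy_k)&=\varphi\big(\bfy_{k-1};\,e^{h/2}\{\bfy_k+(1-e^{-h})\check s_{t_k}(\bfy_k)\},\,\eta I_d\big).\label{equ:step}
\end{align}
Here $\check s_t$ is the projection of the learned score $\widehat s_t$ onto the centered ball of radius $(2h)^{-1/2}$. This clipping allows $\widehat s$ to be an arbitrary measurable function.

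A \emph{node} is a partial backward trajectory $v=(\bfy_N,\ldots,\bfy_k)$, with length $|v|=N-k$. It is a \emph{root} if $|v|=0$ and \emph{complete} if $|v|=N$. Its weight is
\[
W(v):=c_p\,p_{t_k}(\bfy_k)\prod_{j=k+1}^N\frac{\vec p(\bfy_j\mid\bfy_{j-1})}{q_j(\bfy_{j-1}\mid\bfy_j)}.
\]
The weight of a complete node costs one target evaluation. All other weights involve an intractable density $p_{t_k}$.

Let $\bbQ_v$ be the law of the continuation of $v$ under~\eqref{equ:step}. Let $\bbP_v$ be its law under the exact time reversal of $(X_{t_k})_{k\le N}$. By Bayes' rule, if $v'$ is the extension of $v$ up to any stopping time, then the laws of $v'$ satisfy
\begin{align}\label{equ:ratio}
\frac{\rd\bbP_v}{\rd\bbQ_v}(v')=\frac{W(v')}{W(v)}.
\end{align}
In particular, $W$ is a positive martingale under the learned dynamics.

\subsection{Score error along a trajectory}

Write $\delta_t=\widehat s_t-s_t$, and define the accumulated score error
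\[
\calA:=\frac h2\sum_{k=1}^N\|\delta_{t_k}(X_{t_k})\|^2 .
\]
This is a function of the forward process alone, and its mean is the usual score-matching error.

\begin{rmk}[Cost of independent trajectories]\label{rmk:independent}
Let $p=\N(\mu\bfu,I_d)$, with $\|\bfu\|=1$ and $\mu=\sqrt{2\calE}\ge1$, and let $\widehat s_t(\bfx)=-\bfx$. Then $\calA\le\calE$ surely. In continuous time, the learned reverse diffusion started from $\N(0,I_d)$ has endpoint law $\N(0,I_d)$. Any rule that selects one of $m$ such endpoints lands in $\{\bfu^\top\bfx\ge\mu-1\}$ with probability at most $me^{-(\mu-1)^2/2}$. The target gives this set mass above $0.8$, so total variation error $1/2$ requires $m\ge e^{\calE-O(\sqrt\calE)}$. This covers importance resampling, rejection sampling, and MAD-Path with $T=\infty$ initialized from the learned sampler.
\end{rmk}

\section{Metropolis adjustment with branching paths}\label{sec:algorithm}

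We first construct a crude estimate of $W(v)$ for incomplete nodes. We then use it to guide a particle system, whose remaining error is removed by a Metropolis--Hastings step.

\subsection{Estimating the weight of a partial trajectory}

Algorithm~\ref{alg:search} draws extensions of $v$ and runs a tournament among them. In each round it estimates their weights recursively, keeps the better half, and doubles the budget of each survivor. The appropriate length and number of extensions are unknown, so it tries all lengths and all dyadic numbers up to $2^{J_*}$.

\begin{algorithm}[ht]
\caption{$\Search(v,i,b)$}\label{alg:search}
\begin{algorithmic}[1]
\Require Node $v$, depth $i\ge0$, integer budget $b\ge0$, global parameter $J_*<N$
\State If $v$ is complete, \Return $W(v)$. Otherwise, if $i=0$, \Return $0$
\State $\Sigma\gets0$
\For{each of $N$ repetitions, each $l=1,\ldots,N-|v|$, and each $J=1,\ldots,J_*\wedge b$}
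  \State $S\gets$ a list of $2^J$ independent $l$-step extensions of $v$, drawn from $\bbQ_v$
  \For{$j=0,\ldots,J$}
    \State $E_w\gets\Search(w,i-1,b-J+j)$ for each $w\in S$, with fresh randomness
    \State $\Sigma\gets\Sigma+2^{-J}\sum_{w\in S}E_w$
    \State If $j<J$, keep the half of $S$ with the largest values $E_w$
  \EndFor
\EndFor
\State \Return $\Sigma/N^4$
\end{algorithmic}
\end{algorithm}

The search succeeds when the remaining trajectory can be divided into $n$ blocks, on each of which the exact and learned dynamics overlap. The division may be random, and the algorithm does not need to know it.

\begin{defn}[Overlap condition]\label{def:overlap}
Let $0<\omega\le1/8$ and $M\ge1$. Measurable sets of nodes $\calG_0,\ldots,\calG_n$ satisfy the $(\omega,M)$ overlap condition if $\calG_0$ is the set of complete nodes and the following holds. For each $i\ge1$ and each incomplete $v\in\calG_i$, there is a stopping time $1\le\tau\le N-|v|$ such that the $\tau$-step extension $v'$ and the ratio $R=W(v')/W(v)$ satisfy
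\begin{align}\label{equ:overlap}
\E_{\bbQ_v}[R\wedge1;\,v'\in\calG_{i-1}]\ge\omega,
\qquad
\E_{\bbQ_v}[R\wedge M;\,v'\in\calG_{i-1}]\ge\tfrac18 .
\end{align}
\end{defn}

By~\eqref{equ:ratio}, $\E_{\bbQ_v}[R\wedge1]$ is one minus the total variation distance between the two laws of a block. The number $M$ is roughly the sample size that importance sampling needs on one block, so plain nested simulation would cost $M^n$. The next theorem pays for $M$ only once.

\begin{thm}[Search at the cost of inverse overlaps]\label{thm:search}
Let $N\ge32$. Set $\Lambda=2N^2/\omega$, $J_*=\lceil\log_2(2NM/\omega)\rceil$ and $b=\lceil J_*+(n+1)\log_2\Lambda\rceil$, and suppose that $J_*<N$.
\begin{enumerate}
\item[(i)] For every node $v$, we have $\E[\Search(v,n,b)]\le W(v)$.
\item[(ii)] The numbers of extensions and target evaluations are each at most $N^{7n+5}M\omega^{-n-2}$.
\item[(iii)] Under the $(\omega,M)$ overlap condition, every $v\in\calG_n$ satisfies
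\[
\bbP\big(\Search(v,n,b)\ge N^{-7n}W(v)\big)\ge1-N^{-2}.
\]
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{prf:search}. It shows that, over a window of budgets, the guaranteed estimate is proportional to the budget. The guarantee for a favorable extension then doubles in each round. If that extension is eliminated, half of the field has done at least as well, and their sum is already large enough.

Near the top of the window, the favorable extensions are those typical of $\bbP_v$. They are rare and initially receive a small share of the budget, which moves the recursion down the window. Lower in the window, the favorable extensions are those in the overlap. They cost a factor of about $1/\omega$ and prevent any further descent.

\begin{rmk}[Origin of the exponent $1/4$]
On a block with deterministic score error $\Delta$, and in continuous time, $\log R\sim\N(-\Delta,2\Delta)$ under the learned dynamics. Hence $M\approx e^{\Delta}$, while $\omega=2\Phi(-\sqrt{\Delta/2})\approx e^{-\Delta/4}$. With $n=\calE/\Delta$ blocks, the cost is about $e^{\calE/4+O(\Delta)}N^{O(\calE/\Delta)}$. The choice $\Delta\approx\sqrt{\calE\log N}$ balances the two lower-order factors.
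\end{rmk}

\subsection{The MAD-Tree transition}

Given a node $v$, let $v^+\sim\bbQ_v$ be an independent completion, and define the random \emph{mark}
\[
V(v):=\tfrac12\big\{\Search(v,n,b)+W(v^+)\big\}.
\]
Marks are positive, satisfy $\E[V(v)]\le W(v)$, and equal $W(v)$ on complete nodes.

A \emph{particle pass} from a root $v_0$ builds $N$ generations of $K$ particles. Each particle in generation $t$ independently chooses a parent in generation $t-1$, with probability proportional to the parent's potential. For $t=1$, the parent is the root, whose mark is set to $1$. The particle extends its parent by one step of~\eqref{equ:step} and draws a fresh mark. Its \emph{potential} $G_t^i$ is its mark divided by that of its parent. At the end, one complete node is selected with probability proportional to its potential. The pass returns the endpoint $\bfy_0$ of this node and the estimate
\[
\widehat Z:=\prod_{t=1}^N\Big(\frac1K\sum_{i=1}^KG_t^i\Big).
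\]

A \emph{conditional pass} is also given a complete node $\bar v$, with prefixes $\bar v_0=v_0,\bar v_1,\ldots,\bar v_N$. In generation $t$, one uniformly chosen particle is set to $\bar v_t$, and its parent is the particle holding $\bar v_{t-1}$. Everything else, including the mark of this particle, is drawn as before. Algorithm~\ref{alg:tree} combines the two passes.

\begin{algorithm}[ht]
\caption{One Iteration of MAD-Tree}\label{alg:tree}
\begin{algorithmic}[1]
\Require Current state $\bfx_0$, target $\tilde p$, learned score $\widehat s$, parameters $T,N,K,n,b,J_*$
\State Draw $\bfx_k\sim\vec p(\cdot\mid\bfx_{k-1})$ for $k=1,\ldots,N$
\State Run a conditional pass with $\bar v=(\bfx_N,\ldots,\bfx_0)$ to obtain $\widehat Z$
\State Run an independent particle pass from the root $\bfx_N$ to obtain $(\bfy_0,\widehat Z')$
\State \Return $\bfy_0$ with probability $1\wedge(\widehat Z'/\widehat Z)$, and $\bfx_0$ otherwise
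\end{algorithmic}
\end{algorithm}

When $K=1$, the marks telescope and the algorithm reduces to MAD-Path with the integrator~\eqref{equ:step}.

\begin{thm}[Reversibility of MAD-Tree]\label{thm:reversible}
For every learned score and every choice of parameters, the MAD-Tree kernel $\widehat P$ is reversible with respect to $p$.
\end{thm}
\begin{proof}[Proof of Theorem~\ref{thm:reversible}]
We use the change of measure behind particle MCMC \citep{andrieu2010}. Compare two laws for a particle system with a distinguished lineage $\iota_1,\ldots,\iota_N$ ending in $\bar v$. The first is a conditional pass with $\bar v\sim\bbP_{v_0}$. The second is a particle pass with its selected lineage. Since $\prod_tG_t^{\iota_t}=W(\bar v)$, the density of the first law with respect to the second is
\begin{align}\label{equ:size:bias}
\frac{W(\bar v)}{W(v_0)}\,K^{-N}\prod_{t=1}^N\frac{\sum_iG_t^i}{G_t^{\iota_t}}=\frac{\widehat Z}{W(v_0)}=:U .
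\end{align}
If $\bfx_0\sim p$, then the root has law $p_T$ and the reversed forward path has conditional law $\bbP_{v_0}$. Let $(Y,U)$ and $(Y',U')$ be the endpoints and normalized estimates of two independent particle passes from a common root with law $p_T$. By~\eqref{equ:size:bias}, an accepted move from $A$ to $B$ has probability
\begin{align}\label{equ:accepted}
\E[U\wedge U';\,Y\in A,\,Y'\in B].
\end{align}
This is symmetric in $A$ and $B$. Rejections contribute a measure on the diagonal, which is also symmetric.
\end{proof}

\section{Analysis of the cost of correction}\label{sec:analysis}

\subsection{Upper bound for MAD-Tree}

The following assumption serves only to control discretization and clipping. It does not restrict the number of modes, and $L$ may grow polynomially with $d$.

\begin{assumption}[Lipschitz exact scores]\label{assump:lipschitz}
The function $\log p$ is twice continuously differentiable, and there is $L\ge1$ such that $\|\nabla^2\log p_t(\bfx)\|_{\mathrm{op}}\le L$ for all $\bfx$ and all $t\in[0,T]$.
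\end{assumption}

\begin{thm}[Cost of MAD-Tree]\label{thm:upper}
There are universal constants $C_0$ and $C$ such that the following holds under Assumption~\ref{assump:lipschitz}. Let $\calE\ge1$, $T\ge1$ and $\theta\in[0,1/4]$. Let $N\ge2$ satisfy $N\ge C_0L^2T^2d\,\calE\log^2N$, and set
\[
H:=N\exp\big(\sqrt{\calE\log N}\big).
\]
Suppose that
\begin{align}\label{equ:tail}
\bbP(\calA>\calE)\le H^{-3}e^{-\theta\calE}.
\end{align}
Then $K,n,b,J_*$ can be chosen from $N,\calE,\theta$ so that:
\begin{enumerate}
\item[(i)] One iteration of MAD-Tree uses at most $H^C\exp\{(1-\sqrt\theta)^2\calE\}$ evaluations of $\tilde p$ and $\widehat s$.
\item[(ii)] The kernel is close to the ideal one: $\int\TV\big(\widehat P(\bfx,\cdot),P(\bfx,\cdot)\big)\,p(\rd\bfx)\le CN^{-1/2}$.
\item[(iii)] One particle pass from a root drawn from $\N(0,I_d)$ returns a point whose law is within $CN^{-1/2}+\TV(p_T,\N(0,I_d))$ of $p$ in total variation.
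\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{prf:upper}. For each fixed $\epsilon>0$, we have $H^C\le N^{O(1/\epsilon)}e^{\epsilon\calE}$. In particular, $H^C=e^{o(\calE)}$ when $\log N=o(\calE)$. The last term in (iii) is at most $\{e^{-T}\KL(p\,\|\,\N(0,I_d))/2\}^{1/2}$, by entropy decay along the OU process and Pinsker's inequality. A logarithmic horizon therefore suffices.

Part (ii) also transfers mixing bounds from $P$ to $\widehat P$. If $\nu\le M_0\,p$, then $\nu P^j\le M_0\,p$ for all $j$, and telescoping gives
\[
\TV(\nu\widehat P^m,p)\le\sqrt{M_0}\,\big(1-\mathrm{Gap}(P)\big)^m+CmM_0N^{-1/2}.
\]
The spectral gap of $P$ is bounded for mixture targets in \citet[Theorem 2.5]{chen2026}.

\begin{rmk}[High-dimensional scaling]
Suppose that $\calA$ is a sum of independent terms with values in $[0,\epsilon]$, where $\epsilon\le1$. The inequality $e^x\le1+x+x^2$ on $[0,1]$ gives $\log\E[e^{\calA/\sqrt\epsilon}]\le(\epsilon^{-1/2}+1)\E[\calA]$, and hence
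\[
\bbP\big(\calA>(1+4\sqrt\epsilon)\E[\calA]\big)\le e^{-3\E[\calA]}.
\]
As $\epsilon\to0$ with $\log N=o(\E[\calA])$, the cost is $\exp\{(\frac14+o(1))\E[\calA]\}$. Thus, when many small errors add up, the exponent is a quarter of the ordinary score-matching error. Without any independence, Markov's inequality gives the cost $(\E[e^{\calA}])^{1/3+o(1)}$ whenever $\log N=o(\log\E[e^{\calA}])$.
\end{rmk}

\subsection{Lower bound for all algorithms}

We now allow an arbitrary randomized algorithm with complete knowledge of the learned model. A query returns $\tilde p$ and all its derivatives at an adaptively chosen point, and the output need not be a queried point.

\begin{thm}[Cost of any correction]\label{thm:lower}
For all sufficiently large $\calE$ and all $\theta\in[0,1/4]$, there is a family of smooth targets with the following properties.
\begin{enumerate}
\item[(i)] Assumption~\ref{assump:lipschitz} holds for every $T$, and $d$, $L$ and $\KL(p\,\|\,\N(0,I_d))$ are at most $\calE^3$.
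\item[(ii)] With $\widehat s_t(\bfx)=-\bfx$, we have $\bbP(\calA>\calE)\le e^{-\theta\calE}$ for all $T$ and $N$. If $\theta=1/4$, then $\calA\le\calE$ surely.
\item[(iii)] An algorithm that makes at most $m$ queries and samples every target in the family within total variation $1/2$ must have
\[
m\ge\exp\big\{(1-\sqrt\theta)^2\calE-C\sqrt\calE\big\}.
\]
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{prf:lower}. It adapts the hidden-cap construction of \citet{vence2026}, which essentially gives the case $\theta=1/4$. Together, the two theorems determine the optimal exponent.

\begin{cor}[Optimal exponential rate]\label{cor:rate}
Fix $\theta\in(0,\infty]$, and take $T=\calE$ and $N=\lceil\calE^{13}\rceil$. Consider all pairs $(p,\widehat s)$ for which $d$, $L$ and $\KL(p\,\|\,\N(0,I_d))$ are at most $\calE^3$ and $\bbP(\calA>\calE)\le e^{-\theta\calE}$. Let $m^*(\calE,\theta)$ be the smallest number of target queries that suffices to sample each of them within total variation $1/2$. Then
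\[
\lim_{\calE\to\infty}\frac{\log m^*(\calE,\theta)}{\calE}=\gamma(\theta).
\]
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Here $H=e^{o(\calE)}$. For every $\theta'<\theta\wedge\frac14$, Theorem~\ref{thm:upper}(i) and (iii) therefore apply with $\theta'$ once $\calE$ is large. Letting $\theta'\uparrow\theta\wedge\frac14$ gives the upper bound. Theorem~\ref{thm:lower} with $\theta\wedge\frac14$ gives the lower bound.
\end{proof}

\subsection{Related work}

\citet{oberdorster2026} proves local mixing bounds for Metropolis-adjusted diffusion paths, assuming control of the acceptance probabilities. Our results concern the regime in which a single proposed path is almost always rejected. \citet{phillips2024} correct diffusion samplers by sequential Monte Carlo, using approximations of the intermediate densities. The marks used here need no such approximations as input.

That crude estimates of subtree weights suffice for accurate sampling goes back to \citet{sinclair1989}. \citet{rohatgi2025} and \citet{golowich2026} develop this principle for backtracking and for particle filters, with an approximate value function supplied to the algorithm. Lemma~\ref{lem:particle} below is a variant of these guarantees, and using simulated continuations to guide a particle filter is also standard \citep{lin2013}. Each tournament in Algorithm~\ref{alg:search} is an instance of successive halving \citep{karnin2013}, run over several initial sizes as in Hyperband \citep{li2018}. \citet{cazenave2015} applies successive halving recursively in game trees. The new step is Theorem~\ref{thm:search}, which shows that such a recursion estimates a martingale at the cost of its inverse overlaps.

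For Lipschitz tilts of a Gaussian, the result of \citet{vence2026} is more precise than ours: it is dimension-free, gives exact samples, and is sharp up to constants. It also covers a generator whose log-weight is a Lipschitz function of its Gaussian inputs. A bound on the score error gives no comparable Lipschitz constant, because nearby inputs can lead to different modes with very different weights.

\section{Discussion}\label{sec:discussion}

We determined the exponential rate at which score error increases the cost of correcting a diffusion sampler. For concentrated errors, branching reduces the cost of independent trajectories to its fourth root, and no method improves this exponent in the worst case. The rate depends on the upper tail of the accumulated error, which suggests training objectives that penalize this tail as well as the mean.

Several questions remain. First, the factor $H^C$ is large, so the algorithm as stated establishes a rate and is not a practical recommendation. The optimal lower-order term is open. Second, although MAD-Tree is exactly reversible, our efficiency guarantees are in total variation and do not give it a spectral gap. Finally, Theorem~\ref{thm:search} uses only that $W$ is a positive martingale. It therefore also applies to discrete diffusions and autoregressive models with terminal rewards, where the optimal rates remain to be worked out.

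\appendix

\section{Proofs for Section~\ref{sec:algorithm}}

\subsection{Proof of Theorem~\ref{thm:search}}\label{prf:search}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
One call runs at most $N^2J_*(J_*+1)<N^4$ tournament rounds, not counting those inside its recursive calls.

\paragraph{Expectation.}
We use induction on the depth. The survivors of a round are determined before its estimates are drawn. Hence the expected contribution of the round to $\Sigma$ is at most $2^{-J}$ times the expected total weight of all $2^J$ extensions. This equals $W(v)$ by~\eqref{equ:ratio}. Dividing by $N^4$ proves (i).

\paragraph{Cost.}
Round $j$ makes $2^{J-j}$ calls with budget $b-J+j$. By induction, $\Search(v,i,b)$ involves at most $N^{4i}2^b$ calls in total, including itself. Each call accounts for at most one extension and one target evaluation. Since $2^b\le8N(M/\omega)\Lambda^{n+1}$ and $\Lambda\le N^3/\omega$, this proves (ii).

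\paragraph{Favorable extensions.}
Let $v\in\calG_i$ be incomplete, and let $(c,m)$ be either $(1,\omega)$ or $(M,1/8)$. We claim that there are a length $l$, an integer $1\le J\le J_*$ and a number $0<r\le c$ such that the $l$-step extension $w$ satisfies
\begin{align}\label{equ:favorable}
\bbQ_v\big(w\in\calG_{i-1},\ W(w)\ge rW(v)\big)\ge2^{-J},
\qquad
r\,2^{-J}\ge\frac m{2N^2}.
\end{align}
By~\eqref{equ:overlap}, there is an $l$ for which $\Xi:=(R\wedge c)\mathbf 1\{\tau=l,\,v'\in\calG_{i-1}\}$ has mean at least $m/N$. Since $\tau$ is a stopping time, $\Xi$ is a function of $w$. Let $r_J$ be the largest number with $\bbQ_v(\Xi\ge r_J)\ge2^{-J}$. Integrating the quantile function over dyadic intervals gives
\[
\frac mN\le\sum_{J=1}^{J_*}2^{-J}r_J+2^{-J_*}c .
\]
The last term is at most $\omega/(2N)\le m/(2N)$. Hence one of the other $J_*<N$ terms is at least $m/(2N^2)$, which proves~\eqref{equ:favorable}. We call an extension \emph{favorable} if it lies in the event in~\eqref{equ:favorable}.

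\paragraph{Induction.}
Set $\lambda_*=2^{J_*}\Lambda$. We prove that, for all $v\in\calG_i$, all real $\lambda\in[1,\lambda_*]$ and all integers $b$ with $2^b\ge\lambda\Lambda^i$,
\begin{align}\label{equ:induction}
\bbP\Big(\Search(v,i,b)\ge N^{-7i}\frac{\lambda}{\lambda_*}W(v)\Big)\ge1-N^{-2}.
\end{align}
Part (iii) is the case $i=n$, $\lambda=\lambda_*$. The claim is immediate for complete nodes, and hence for $i=0$. For incomplete $v$, we choose $(l,J,r)$ and numbers $\lambda_0,\ldots,\lambda_J$ as follows.
\begin{itemize}
\item If $\lambda\le2^{J_*}$, apply~\eqref{equ:favorable} with $(c,m)=(1,\omega)$, so that $r\le1$ and $2^J\le r\Lambda$. Set $\lambda_j=2^j\lambda/r$. Then $1\le\lambda_j\le\lambda\Lambda\le\lambda_*$, and $2^{b-J+j}\ge2^j\lambda\Lambda^i/(r\Lambda)=\lambda_j\Lambda^{i-1}$.
\item If $\lambda>2^{J_*}$, apply~\eqref{equ:favorable} with $(c,m)=(M,1/8)$, so that $r2^{-J}\ge1/(16N^2)$. Set $\lambda_j=2^{j-J}\lambda$. Then $1\le\lambda_j\le\lambda_*$, and $2^{b-J+j}\ge\lambda_j\Lambda^{i}\ge\lambda_j\Lambda^{i-1}$.
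\end{itemize}
In both cases $r\lambda_j\ge2^j\lambda/(16N^2)$. Taking $j=0$ in the budget inequality also shows that $J\le b$, so the algorithm runs $N$ independent tournaments with this pair $(l,J)$.

Consider one of these tournaments. It contains a favorable extension with probability at least $1-e^{-1}$. Let $w$ be the first one, and generate in advance the $J+1$ estimates that $w$ would receive if it survived every round. Define
\[
\vartheta:=\frac{N^{-7(i-1)}}{16N^2}\,\frac{\lambda}{\lambda_*}\,W(v).
\]
By the induction hypothesis with $\lambda_j$ and a union bound, with conditional probability at least $1-1/N$ the estimate of $w$ in round $j$ is at least $2^j\vartheta$ for every $j$.

Suppose that this happens. If $w$ reaches round $J$, that round contributes at least $\vartheta$ to $\Sigma$. If $w$ is eliminated after round $j<J$, then $2^{J-j-1}$ other extensions have estimates at least $2^j\vartheta$ in that round, which therefore contributes at least $\vartheta/2$.

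Thus each of the $N$ tournaments contributes at least $\vartheta/2$ with probability at least $1/2$. With probability at least $1-2^{-N}\ge1-N^{-2}$, the output is at least $\vartheta/(2N^4)$. Since $32N^6\le N^7$, this proves~\eqref{equ:induction}.
\end{proof}

\section{Proofs for Section~\ref{sec:analysis}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{prf:upper}

We take $C_0$ large, which also makes $N$ large and gives $\eta\le2T/N$. Set
\begin{align*}
n=\Big\lceil\sqrt{\calE/\log N}\Big\rceil,\quad
\sigma^2=\frac{2\calE}n+4,\quad
\zeta=\frac{e^{-\theta\sigma^2/2}}N,\quad
\omega=\frac{e^{-(1-\sqrt\theta)^2\sigma^2/2}}{2N},\quad
M=e^{\sigma^2/2}.
\end{align*}
Take $J_*$ and $b$ as in Theorem~\ref{thm:search}, and let $\kappa=2N^{7n+2}$ and $K=\kappa N^2$. These choices satisfy
\begin{align}\label{equ:parameters}
N^n\le H,\qquad M\le e^2H,\qquad \sigma^2\le6\sqrt{\calE\log N}\le6\sqrt N,\qquad \zeta^n\ge H^{-2}e^{-\theta\calE},
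\end{align}
and hence $J_*<N$. For an incomplete node $v$ ending in $\bfy_k$, define the error of its next step by
\[
a(v):=\tfrac12(1-e^{-h})\,\|\check s_{t_k}(\bfy_k)-s_{t_k}(\bfy_k)\|^2 .
\]
For any node $v$, let $A(v)$ be the sum of $a(w)$ over its proper prefixes $w$. The proof uses three lemmas, which follow it.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
One iteration draws $2NK$ marks, and each extension costs at most $N$ score evaluations. Since $n\sigma^2/2=\calE+2n$, part (i) follows from Theorem~\ref{thm:search}(ii) and~\eqref{equ:parameters}.

\paragraph{Bad trajectories.}
Let $\calB$ be the set of complete nodes $v$ such that $A(v)>\calE$, or $a(w)>1$ for some proper prefix $w$. Let $\bar v=(X_{t_N},\ldots,X_{t_0})$. If $\|s_{t_k}(X_{t_k})\|^2\le1/(2h)$, then clipping does not increase the score error at this point, and the corresponding value of $a$ is at most $1$. Therefore $\bar v\notin\calB$ whenever this holds for all $k$ and $\calA\le\calE$.

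Assumption~\ref{assump:lipschitz} gives $p_t(\bfx+\bfy)\ge p_t(\bfx)\exp\{\bfy^\top s_t(\bfx)-L\|\bfy\|^2/2\}$. Integrating over $\bfx$ yields $\E[e^{\bfy^\top s_t(X_t)}]\le e^{L\|\bfy\|^2/2}$. Averaging over $\bfy\sim\N(0,I_d/(2L))$ then gives $\E[e^{\|s_t(X_t)\|^2/(4L)}]\le2^{d/2}$. By~\eqref{equ:tail}, Markov's inequality and the lower bound on $N$,
\begin{align}\label{equ:bad}
\bbP(\bar v\in\calB)\le H^{-3}e^{-\theta\calE}+N2^{d/2}e^{-N/(8LT)}\le2H^{-3}e^{-\theta\calE}\le\frac{2\zeta^n}N .
\end{align}

\paragraph{The overlap condition.}
Let $\pi(v)=\bbP_v(\calB)$ and $\Delta=\calE/n+1$. Let $\calG_i$ consist of all complete nodes and all nodes $v$ with
\[
\pi(v)<\zeta^i\qquad\text{and}\qquad A(v)>\calE-i\Delta .
\]
Since $A(v)>\calE$ implies $\pi(v)=1$, the set $\calG_0$ contains only complete nodes.

Let $v\in\calG_i$ be incomplete. Then $a(v)\le1$, because $\pi(v)<1$. Extend $v$ up to the first node $v'$ that is complete, has $a(v')>1$, or has $A(v')-A(v)\ge\Delta$. Every step taken has error at most $1$, so $A(v')-A(v)\le\Delta+1=\sigma^2/2$.

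Let $\Gamma=\{\pi(v')<\zeta^{i-1}\}$. Since $\pi$ is a martingale under $\bbP_v$, Markov's inequality gives $\bbP_v(\Gamma^c)\le\zeta$. On $\Gamma$, the second stopping rule cannot apply, since it would force $\pi(v')=1$. Hence $v'\in\calG_{i-1}$ on $\Gamma$, and Lemma~\ref{lem:block} gives~\eqref{equ:overlap}.

\paragraph{Accuracy of the marks.}
Since $n\Delta>\calE$, every node with $\pi(v)<\zeta^n$ belongs to $\calG_n$. By Doob's maximal inequality and~\eqref{equ:bad}, all prefixes $\bar v_t$ belong to $\calG_n$ except with probability $2/N$.

Given $\bar v_{t-1}\in\calG_n$, Theorem~\ref{thm:search}(iii) shows that its mark is at least $\frac12N^{-7n}W(\bar v_{t-1})$, except with probability $N^{-2}$. Such a node also has $a(\bar v_{t-1})\le1$. The last claim of Lemma~\ref{lem:block} and Markov's inequality then give $W(\bar v_t)\le N^2W(\bar v_{t-1})$, except with probability $CN^{-2}$. A union bound shows that~\eqref{equ:good:lineage} below holds with probability at least $1-C/N$. Lemma~\ref{lem:particle} now gives
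\begin{align}\label{equ:deficit}
\E[(1-U)_+]\le CN^{-1/2}
\end{align}
for a particle pass whose root has law $p_T$.

\paragraph{Conclusion.}
Use the notation of~\eqref{equ:accepted}. By~\eqref{equ:size:bias}, the measure $p(\rd\bfx)P(\bfx,\rd\bfy)$ is the law of $(Y,Y')$ weighted by $UU'$. By~\eqref{equ:accepted}, $p(\rd\bfx)\widehat P(\bfx,\rd\bfy)$ dominates the same law weighted by $U\wedge U'$. Both weights are at least $(U\wedge1)(U'\wedge1)$, whose mean is at least $1-2\E[(1-U)_+]$. Thus (ii) follows from~\eqref{equ:deficit}.

Similarly, $p$ is the law of $Y$ weighted by $U$, so the law of $Y$ is within $\E[(1-U)_+]$ of $p$. Drawing the root from $\N(0,I_d)$ adds at most $\TV(p_T,\N(0,I_d))$, which proves (iii).
\end{proof}

Let $\overline\bbP_v$ be the law of the continuation of $v$ under~\eqref{equ:step} with $\check s$ replaced by the exact score $s$.

\begin{lem}[Discretization error of one step]\label{lem:step}
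Let $D=\rd\bbP_v/\rd\overline\bbP_v$ be the likelihood ratio of one step from an incomplete node $v$. For $1\le|\lambda|\le1/(3L\eta)$,
\[
\E_{\overline\bbP_v}[D^\lambda]\le\exp(10\lambda^2L^2\eta^2d).
\]
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $v$ end in $\bfy_k$, and set $\mathbf z=e^{h/2}\bfy_k$. Under $\bbP_v$, the next state $X$ has density proportional to $p_{t_{k-1}}(\bfx)e^{-\|\bfx-\mathbf z\|^2/(2\eta)}$. This density is $1/(2\eta)$-strongly log-concave, so its covariance is at most $2\eta I_d$ \citep{brascamp1976}. By Tweedie's formula, its mean is $\mathbf m=e^{h/2}\{\bfy_k+(1-e^{-h})s_{t_k}(\bfy_k)\}$. The step under $\overline\bbP_v$ is $\N(\mathbf m,\eta I_d)$. Therefore
\[
\nabla\log D(\bfx)=s_{t_{k-1}}(\bfx)-(\mathbf m-\mathbf z)/\eta .
\]
This function is $L$-Lipschitz, and integration by parts gives $\E[\nabla\log D(X)]=0$. Hence
\[
\|\nabla\log D(\bfx)\|^2\le L^2\,\E\|\bfx-X\|^2\le L^2\big(\|\bfx-\mathbf m\|^2+2\eta d\big).
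\]
Let $F(\xi)=\log D(\mathbf m+\sqrt\eta\,\xi)$ with $\xi\sim\N(0,I_d)$, so that $\|\nabla F\|^2\le L^2\eta^2(\|\xi\|^2+2d)$. The Maurey--Pisier inequality \citep{pisier1986} states that $\E[e^{\lambda(F-\E F)}]\le\E[e^{\pi^2\lambda^2\|\nabla F\|^2/8}]$. With $c=\pi^2\lambda^2L^2\eta^2/8\le1/4$, we obtain
\[
\E[e^{\lambda(F-\E F)}]\le(1-2c)^{-d/2}e^{2cd}\le e^{4cd}\le\exp(5\lambda^2L^2\eta^2d).
\]
Finally, $D=e^{F-\E F}/\E[e^{F-\E F}]$, and the denominator lies in $[1,e^{5L^2\eta^2d}]$.
\end{proof}

\begin{lem}[Overlap of a block]\label{lem:block}
Let $v'$ extend $v$ up to a stopping time, with $A(v')-A(v)\le\sigma^2/2$ surely, and let $R=W(v')/W(v)$. If $\Gamma$ is determined by $v'$ and $\bbP_v(\Gamma^c)\le\zeta$, then
\[
\E_{\bbQ_v}[R\wedge1;\Gamma]\ge\omega,\qquad\E_{\bbQ_v}[R\wedge M;\Gamma]\ge\tfrac18 .
\]
For a single step with $a(v)\le1$, we also have $\E_{\bbP_v}[R]\le C$.
\end{lem}
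\begin{proof}[Proof of Lemma~\ref{lem:block}]
Write $R=D\overline R$, where $D=\rd\bbP_v/\rd\overline\bbP_v$ and $\overline R=\rd\overline\bbP_v/\rd\bbQ_v$ on the block. Let $\lambda=1+\log_2(1/\zeta)$, so that $\lambda^2\le C\calE\log^2N$. Applying Lemma~\ref{lem:step} to each of the at most $N$ steps gives
\[
\E_{\overline\bbP_v}[D^{-\lambda}]\le\exp(10N\lambda^2L^2\eta^2d)\le2 .
\]
Thus $\overline\bbP_v(D<1/2)\le2^{1-\lambda}=\zeta$. Also, $\overline\bbP_v(\Gamma^c,D\ge1/2)\le2\bbP_v(\Gamma^c)\le2\zeta$. Hence $\Gamma':=\Gamma\cap\{D\ge1/2\}$ has $\overline\bbP_v$-probability at least $1-3\zeta$.

Under $\overline\bbP_v$, we have $\log\overline R=\sum_j(e_j^\top\xi_j+\|e_j\|^2/2)$. Here the $\xi_j$ are the standard Gaussian innovations, the vectors $e_j$ are predictable, and
\[
S:=\sum_j\|e_j\|^2=2\{A(v')-A(v)\}\le\sigma^2 .
\]
We fill up the unused variance, a device also used in adaptive composition for Gaussian differential privacy \citep{smith2022}. With an independent $\xi\sim\N(0,1)$, set
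\[
\ell:=\log\overline R+\sqrt{\sigma^2-S}\,\xi+\tfrac12(\sigma^2-S).
\]
Successive conditioning gives $\E_{\overline\bbP_v}[e^{u(\ell-\sigma^2/2)}]=e^{u^2\sigma^2/2}$ for all real $u$, so $\ell\sim\N(\sigma^2/2,\sigma^2)$. Since $\E[e^{-\ell}\mid v']=1/\overline R$, Jensen's inequality gives, for $c>0$,
\[
\E_{\bbQ_v}[R\wedge c;\Gamma]
\ge\tfrac12\,\E_{\overline\bbP_v}\big[1\wedge(c/\overline R);\Gamma'\big]
\ge\tfrac12\,\E_{\overline\bbP_v}\big[1\wedge ce^{-\ell};\Gamma'\big].
\]

For $c=1$, restrict to $\{\ell\le(1-2\sqrt\theta)\sigma^2/2\}$. This event has probability $\Phi(-\sqrt\theta\sigma)\ge4\zeta$, by~\eqref{equ:parameters} and the bound $\Phi(-z)\ge e^{-z^2/2}/\{\sqrt{2\pi}(1+z)\}$. Since $\theta\le1/4$, the right side is at least $\frac12\zeta e^{-(1-2\sqrt\theta)\sigma^2/2}=\omega$. For $c=M$, restrict to $\{\ell\le\sigma^2/2\}$ to obtain $\frac12(\frac12-3\zeta)\ge\frac18$.

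For a single step with $a(v)\le1$, we have $\E_{\overline\bbP_v}[\overline R^2]=e^{6a(v)}\le e^6$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:step},
\[
\E_{\bbP_v}[R]=\E_{\overline\bbP_v}[D^2\overline R]\le e^3\,\E_{\overline\bbP_v}[D^4]^{1/2}\le C .\qedhere
\]
\end{proof}

\begin{lem}[Particle pass with crude marks]\label{lem:particle}
Let $\bar v=(X_{t_N},\ldots,X_{t_0})$, and let $\bar V_t$ be marks of its prefixes. Suppose that, with probability at least $1-\varepsilon$,
\begin{align}\label{equ:good:lineage}
W(\bar v_1)\le\kappa W(\bar v_0)\qquad\text{and}\qquad W(\bar v_t)\le\kappa\bar V_{t-1}\quad\text{for }2\le t\le N .
\end{align}
Then a particle pass whose root has law $p_T$ satisfies
\[
\E[(1-U)_+]\le\big\{2\varepsilon+(1+\kappa/K)^N-1\big\}^{1/2}.
\]
\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem:particle}]
First consider a conditional pass, given $\bar v$ and its particle indices. Let $\widehat Z_t$ be the product of the first $t$ factors of $\widehat Z$. Let $v_t^i$ be the $i$th node in generation $t$, and let $V_t^{i,-}$ be the mark of its parent. Define
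\[
F_t:=\widehat Z_{t-1}\,\frac1K\sum_{i=1}^K\frac{W(v_t^i)}{V_t^{i,-}},
\]
so that $F_N=\widehat Z$. Let $I_t$ indicate that the first $t$ inequalities in~\eqref{equ:good:lineage} hold. It depends only on $\bar v$ and on marks drawn before generation $t$. Averaging over the marks of generation $t$ therefore gives $\E[I_t\widehat Z_t]\le\E[I_tF_t]$.

Now condition on the first $t$ generations, including their marks. For an unconstrained particle $j$ in generation $t+1$, the martingale property of $W$ gives
\[
\E\Big[\frac{W(v_{t+1}^j)}{V_{t+1}^{j,-}}\Big]
=\frac{\sum_iW(v_t^i)/V_t^{i,-}}{\sum_iG_t^i}=\frac{F_t}{\widehat Z_t}.
\]
For the particle holding $\bar v_{t+1}$, the same ratio is at most $\kappa$ when $I_{t+1}=1$. Hence
\[
\E[I_{t+1}F_{t+1}]\le\E[I_tF_t]+\frac\kappa K\E[I_t\widehat Z_t]\le\Big(1+\frac\kappa K\Big)\E[I_tF_t].
\]
Since $\E[I_1F_1]\le(1+\kappa/K)W(\bar v_0)$, the conditional pass satisfies $\E[I_NU]\le(1+\kappa/K)^N$.

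In an unconditional pass, let $I$ indicate that the selected lineage satisfies~\eqref{equ:good:lineage}. By~\eqref{equ:size:bias}, we have $\E[IU]\ge1-\varepsilon$ and $\E[IU^2]\le(1+\kappa/K)^N$. The result follows from $\E[(1-U)_+]\le\E[(1-IU)^2]^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{prf:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\varphi$ for the standard Gaussian density on $\R^d$, and set
\[
\mu=\sqrt{2\calE}-2,\qquad d=\lceil\mu^4\rceil,\qquad\rho=\sqrt d+2\mu,\qquad\beta=(1-\sqrt\theta)\mu-6 .
\]

\paragraph{Construction.}
Choose a smooth $\psi$ with $\psi(r)=r$ on $[0,\rho]$, $0\le\psi'\le1$, $|\psi''|\le C$ and $\psi\le\rho+1$. The map $\Pi(\bfx)=\psi(\|\bfx\|)\bfx/\|\bfx\|$ is $1$-Lipschitz, and $\|\nabla^2(\bfu^\top\Pi)\|_{\mathrm{op}}\le C$ for every unit vector $\bfu$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\beta]$ and to $1$ on $[\beta+2,\infty)$, with $|\chi'|,|\chi''|\le C$. Define
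\[
g(y)=
\begin{cases}
\mu y\,\chi(y),&\theta<1/4,\\
\mu(\beta+2)+\mu\int_{\beta+2}^y\chi(r)\,\rd r,&\theta=1/4 .
\end{cases}
\]
In both cases $g(y)=\mu y$ for $y\ge\beta+2$, and $g$ equals a constant $g_0\le\mu^2/2-4\mu$ for $y\le\beta$. The targets are indexed by unit vectors $\bfu$:
\[
\tilde p_\bfu=e^{f_\bfu}\varphi,\qquad f_\bfu(\bfx)=g\big(\bfu^\top\Pi(\bfx)\big).
\]

Let $p^0=\N(\mu\bfu,I_d)$. We have $\tilde p_\bfu=e^{\mu^2/2}p^0$ on $\{\bfu^\top\bfx\ge\beta+2,\ \|\bfx\|\le\rho\}$. Let $\epsilon$ be the $p^0$-probability of the complement. Since $\sqrt\theta\mu+4\ge\sqrt{2\theta\calE}+3$, Gaussian concentration gives
\begin{align}\label{equ:normalizer}
\epsilon\le e^{-(\sqrt\theta\mu+4)^2/2}+e^{-\mu^2/2}\le\tfrac1{10}e^{-\theta\calE},
\qquad
\int\tilde p_\bfu\ge(1-\epsilon)e^{\mu^2/2}.
\end{align}

\paragraph{Regularity.}
The ratio $p_t(\bfx)/\varphi(\bfx)$ is proportional to $\E[\exp f_\bfu(e^{-t/2}\bfx+\sqrt{1-e^{-t}}\,\xi)]$ with $\xi\sim\N(0,I_d)$. Writing $\langle\cdot\rangle$ and $\mathrm{Cov}$ for moments under the corresponding tilted law of $\xi$, differentiation gives
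\begin{align}\label{equ:tilted}
s_t(\bfx)+\bfx=e^{-t/2}\langle\nabla f_\bfu\rangle,
\qquad
\nabla s_t(\bfx)+I_d=e^{-t}\big\{\langle\nabla^2f_\bfu\rangle+\mathrm{Cov}(\nabla f_\bfu)\big\}.
\end{align}
Since $|g'|,|g''|\le C\mu^2$, we may take $L=C\mu^4$. Also $\KL(p_\bfu\,\|\,\varphi)\le\sup f_\bfu\le\mu(\rho+1)$. This proves (i) for large $\calE$.

\paragraph{Score error.}
If $\theta=1/4$, then $\|\nabla f_\bfu\|\le\mu$. By~\eqref{equ:tilted}, $\|\delta_t\|\le e^{-t/2}\mu$, and so $\calA\le\mu^2/2\le\calE$.

If $\theta<1/4$, then $e^{f_\bfu(\bfx)}\le1+e^{\mu\bfu^\top\bfx}$. With $w(\bfx)=e^{-\mu\bfu^\top\bfx}$, this and~\eqref{equ:normalizer} give $p_\bfu\le(1+w)p^0/(1-\epsilon)$. Since $wp^0=e^{-\mu^2/2}\varphi$,
\begin{align*}
\KL(p_\bfu\,\|\,p^0)
&\le\log\frac1{1-\epsilon}+\frac{\E_{p^0}[(1+w)\log(1+w)]}{1-\epsilon}\\
&\le2\epsilon+2(2+\mu)e^{-\mu^2/2}\le e^{-\theta\calE}.
\end{align*}
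Let $p_t^0=\N(e^{-t/2}\mu\bfu,I_d)$ and $r_t=\nabla\log(p_t/p_t^0)$, so that $-\delta_t=e^{-t/2}\mu\bfu+r_t$. The process $X_t-e^{-t/2}\mu\bfu$ is again an OU process, and $\E\|r_t(X_t)\|^2$ is its Fisher information relative to $\varphi$. This information is nonincreasing in $t$, and its integral over $[0,\infty)$ is $2\,\KL(p_\bfu\,\|\,p^0)$ \citep[Chapter 5]{bakry2014}. Hence $\calA':=\frac h2\sum_{k=1}^N\|r_{t_k}(X_{t_k})\|^2$ has mean at most $e^{-\theta\calE}$. By the triangle inequality,
\[
\sqrt\calA\le\mu/\sqrt2+\sqrt{\calA'}=\sqrt\calE-\sqrt2+\sqrt{\calA'} .
\]
Thus $\bbP(\calA>\calE)\le\bbP(\calA'>2)\le e^{-\theta\calE}$, which proves (ii).

\paragraph{Finding the cap.}
Let $S_\bfu=\{\bfx:\bfu^\top\Pi(\bfx)\ge\beta\}$. On its open complement, $\tilde p_\bfu=e^{g_0}\varphi$. By~\eqref{equ:normalizer}, $p_\bfu(S_\bfu)\ge1-2e^{-4\mu}\ge0.9$. The output of the algorithm must therefore lie in $S_\bfu$ with probability at least $0.4$.

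Draw $\bfu$ uniformly from the sphere. Run the algorithm with the same random bits on $\tilde p_\bfu$ and on $e^{g_0}\varphi$. The two runs agree until a query falls in $S_\bfu$. Thus, with probability at least $0.4$, one of the queries or the output of the second run lies in $S_\bfu$. These at most $m+1$ points are independent of $\bfu$. The spherical cap bound $\bbP(u_1\ge r)\le e^{-dr^2/2}$ \citep[Lemma 2.2]{ball1997} and $\|\Pi\|\le\rho+1$ give
\[
0.4\le(m+1)\exp\Big\{-\frac{d\beta^2}{2(\rho+1)^2}\Big\}.
\]
Finally, $d/(\rho+1)^2\ge1-6/\mu$ and $\beta^2/2=(1-\sqrt\theta)^2\calE-O(\sqrt\calE)$. This proves (iii).
\end{proof}

\end{document}
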